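# The Convergence Rates that a Range Condition Guarantees for Non-convex Regularization of Injective Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which norm convergence rates for Tikhonov regularization on Hilbert spaces follow from a range condition, simultaneously for all injective linear operators. The regularization term is weakly lower semi-continuous and coercive and has the Radon–Riesz property, but need not be convex. For the parameter choices $\alpha\sim\delta$, a rate holds together with a residual of order $\delta$ if and only if the term decreases at most linearly at the solution and satisfies a growth condition on a cone around a subspace of finite codimension. In three settings, each with a non-zero source element, we prove lower bounds for all parameter choices. For sparse solutions and penalties that are comparable to $|t|^q$ at zero, $1<q\le2$, and continuously differentiable near the non-zero coefficients, either $\delta^{1/q}$ is the optimal rate or convergence can be arbitrarily slow. This closes a gap left by Grasmair. For twice continuously differentiable terms, the rate $\sqrt\delta$ holds exactly when the essential spectrum of the Hessian is positive. Otherwise, one direction of negative curvature orthogonal to the gradient rules out every rate. For solutions of finite rank and Schatten penalties, the optimal rate is $\sqrt\delta$ for every exponent $0<q\le2$.

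AMS classification scheme numbers: 65J20; 47A52, 49J52

Keywords: Tikhonov regularization, non-convex regularization, range condition, lower bounds, sparsity, low rank.

## 1. Introduction

Let $F\colon X\to Y$ be a bounded linear operator between Hilbert spaces, and suppose that data $y^\delta$ with $\|y^\delta-Fx^\dagger\|\le\delta$ are given. Tikhonov regularization approximates $x^\dagger$ by a minimizer $x_\alpha^\delta$ of

$$\|Fx-y^\delta\|^2+\alpha\mathcal R(x)\,.\tag{1}$$

Already for $\mathcal R(x)=\|x\|^2$, the convergence can be arbitrarily slow [18]. The single assumption $x^\dagger\in\operatorname{Ran}F^*$, however, gives an error of order $\sqrt\delta$ for $\alpha\sim\delta$, whatever the operator [3]. Convex terms behave similarly. If a subgradient $\xi$ at $x^\dagger$ satisfies the *range condition* $\xi\in\operatorname{Ran}F^*$, then the Bregman distance is of order $\delta$ [2]. For sparse solutions, injective operators and $\ell^q$ penalties with $1\le q\le 2$, the norm of the error is of order $\delta^{1/q}$; see [9], and [1] for extensions.

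Grasmair [7] combined abstract convexity with the variational inequalities of [11] to obtain rates for non-convex terms. Both of his applications differ from their convex models. If $\mathcal R$ has a quadratic minorant with linear part $\xi$ and quadratic part $-L$, then [7, Prop. 4.1] requires that $L$ be dominated by a multiple of $F^*F$. For sparse regularization with growth $|t|^q$ at zero, [7, Thm. 5.2] gives rates $\delta^{1/p}$ only with $p>q$, a loss pointed out in the conclusion of that paper. It is natural to ask whether these differences come from the proofs or from the non-convexity.

The converse results in [5, 12, 14, 16] do not decide this, as they concern a fixed operator and quadratic or convex terms. For polyconvex terms, Kirisits and Scherzer [13] derive range conditions from variational inequalities, but their reverse implication needs an additional bound involving the non-linear part of the generalized subgradient. Rates for critical points of non-convex functionals are studied in [17].

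In this paper we fix $\mathcal R$, $x^\dagger$ and $\xi$, and let $F$ run through all injective operators that satisfy the range condition. Theorem 3.3 characterizes the rates that then hold, together with a residual of order $\delta$, for the choices $\alpha\sim\delta$. The criterion does not involve the operator, and it requires neither convexity nor differentiability. Theorems 4.2 and 4.4 give lower bounds for every parameter choice, including choices that use $x^\dagger$. All our lower bounds assert the existence of an unfavourable compact operator; individual operators may behave better.

Section 5 treats twice continuously differentiable terms with non-zero gradient. There the rate $\sqrt\delta$ is decided by the essential spectrum of the Hessian. At points with a direction of negative curvature orthogonal to the gradient, the only alternative to $\sqrt\delta$ is the absence of any rate. In particular, the assumption on $L$ in [7] cannot be dropped, even if $L$ has rank one and $\mathcal R$ is a quartic polynomial.

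Section 6 treats sparse regularization. For $1<q\le2$, the assumption $p>q$ in [7] can be relaxed to $p\ge q$, and the conclusion can be improved to $\delta^{1/q}$. For $p<q$ there may be no rate at all, and the rate $\delta^{1/q}$ cannot be improved in general. We also show that the corresponding gain for operators of finite rank does not exist: the optimal rate for Schatten penalties is $\sqrt\delta$ for all $0<q\le2$.

Several ideas come from earlier work. Flemming and Gerth [6] used the density of $\operatorname{Ran}F^*$ to control finitely many coordinates in $\ell^1$ regularization. Growth modulo finite-dimensional subspaces underlies both the Legendre forms of Hestenes [10] and the asymptotic moduli of Milman [15]. The passage from residual estimates to variational inequalities adapts an argument from the convex theory [5, 14]. For convex problems in finite dimensions, the link between growth at a minimizer and recovery rates is developed in [4].

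## 2. Weak Cones

Throughout, $X$ is a separable, infinite-dimensional real Hilbert space, and $\mathcal R\colon X\to[0,+\infty]$ has the following properties.

$(R1)$ It is weakly sequentially lower semi-continuous.

$(R2)$ Its sublevel sets are bounded.

$(R3)$ If $x_k\rightharpoonup x$ and $\mathcal R(x_k)\to\mathcal R(x)<\infty$, then $\|x_k-x\|\to0$ (Radon–Riesz property).

We fix $x^\dagger\in X$ with $\mathcal R(x^\dagger)<\infty$ and $\xi\in X$, and write

$$\Delta(h):=\mathcal R(x^\dagger+h)-\mathcal R(x^\dagger)\,.$$

By $\mathcal F(\xi)$ we denote the class of all injective bounded linear operators $F$ from $X$ into a Hilbert space that satisfy $\xi\in\operatorname{Ran}F^*$. For such an operator, $|\langle\xi,h\rangle|$ is bounded by a multiple of $\|Fh\|$. The phrase "for small $h$" refers to the norm, and $s_-:=\max\{-s,0\}$.

**Definition 2.1** *A* weak cone *is a set of the form*

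$$K(P,\eta):=\{h\in X:\ \|Ph\|\le\eta\|h\|,\ \|h\|\le\eta\}\,,$$

*where $P$ is an orthogonal projection of finite rank and $\eta>0$. A sequence of non-zero vectors $h_k$ is* escaping*, if $\|h_k\|\to0$ and $h_k/\|h_k\|\rightharpoonup0$.*

Let $K_k:=K(P_k,1/k)$, where $P_k$ projects onto the first $k$ vectors of a fixed orthonormal basis.

**Lemma 2.2** *Any non-zero vectors $h_k\in K_k$ form an escaping sequence, and an escaping sequence eventually lies in every weak cone. For each weak cone $K$ there is a weak cone whose orthogonal projection onto $\xi^\perp$ is contained in $K$.*

*Proof:* The first two claims follow from the definitions. If the last one fails, there are $h_k\in K_k\setminus\{0\}$ whose projections lie outside $K$. Since $\langle\xi,h_k\rangle=o(\|h_k\|)$, these projections form an escaping sequence for large $k$, which is a contradiction. □

The next lemma is an inequality of Ehrling type. It says that an injective operator is well-posed outside every weak cone.

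**Lemma 2.3** *Let $F$ be injective. For each $P$ and $\eta$ as above there is $C>0$ such that*

$$\|Ph\|\le\eta\|h\|+C\|Fh\|\qquad\text{for all }h\in X\,.\tag{2}$$

*For each weak cone $K$ there is $C>0$ such that $\|h\|\le C\|Fh\|$ for all small $h\notin K$.*

*Proof:* Let $z_1,\dots,z_m$ be an orthonormal basis of $\operatorname{Ran}P$. As $\operatorname{Ran}F^*$ is dense, there are $w_i$ with $\|z_i-F^*w_i\|\le\eta/m$. Then $|\langle z_i,h\rangle|\le\eta\|h\|/m+\|w_i\|\|Fh\|$, and summation gives (2). For $K=K(P,\eta)$, the second claim follows from (2) with $\eta/2$ in place of $\eta$. □

Along an escaping sequence, on the other hand, the behaviour of the operator can be prescribed. This rests on a standard selection argument.

**Lemma 2.4** *Let $(h_k)$ be escaping. After passing to a subsequence, there are an orthonormal sequence $(g_k)$ with infinite-dimensional orthogonal complement and an isomorphism $S$ of $X$ such that $\|S\|\le2$ and $Sh_k=\|h_k\|g_k$.*

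*Proof:* The vectors $u_k=h_k/\|h_k\|$ converge weakly to zero. We can therefore select them inductively so that the Gram–Schmidt process yields $g_k$ with $\sum_k\|u_k-g_k\|^2\le1/4$. Discard every second pair $(u_k,g_k)$. The operator $T=I+\sum_k\langle\cdot,g_k\rangle(u_k-g_k)$ satisfies $\|T-I\|\le1/2$ and $Tg_k=u_k$. Take $S=T^{-1}$. □

**Example 2.5 (Test operators)** In the situation of Lemma 2.4, let $\sigma_k>0$ tend to zero and let $(\varepsilon_k)$ be square summable. Choose a compact, injective, self-adjoint operator $D$ on $X$ with $Dg_k=\sigma_kg_k$, and define $F\colon X\to\mathbb R\times X$ by

$$Fh:=\Big(\langle\xi,h\rangle,\ DSh+\langle\xi,h\rangle\sum_k\varepsilon_kg_k\Big)\,.\tag{3}$$

This operator is compact and injective, and $\xi=F^*(1,0)$. Thus $F\in\mathcal F(\xi)$. With $f_k:=(0,g_k)$ we have

$$\big|\langle Fh,f_k\rangle-\varepsilon_k\langle\xi,h\rangle\big|\le2\sigma_k\|h\|\,.\tag{4}$$

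## 3. Guaranteed Convergence Rates

A *rate* is a concave, increasing bijection $\psi$ of $[0,\infty)$. Only its behaviour near zero matters. We will use that $\psi(\lambda t)\le\lambda\psi(t)$ and $\psi^{-1}(t/\lambda)\le\psi^{-1}(t)/\lambda$ for $\lambda\ge1$. By $(R1)$ and $(R2)$, the functional (1) has minimizers.

**Definition 3.1** *The rate $\psi$ is* guaranteed*, if for every $F\in\mathcal F(\xi)$ and every $\kappa>0$ the choice $\alpha=\kappa\delta$ gives*

$$\|x_\alpha^\delta-x^\dagger\|=O(\psi(\delta))\qquad\text{and}\qquad\|F(x_\alpha^\delta-x^\dagger)\|=O(\delta)\tag{5}$$

*as $\delta\to0$, uniformly over all admissible data and all minimizers. The constants may depend on $F$ and $\kappa$.*

We first recall how a variational inequality yields such estimates (compare [7, Cor. 3.4] and [11]).

**Lemma 3.2** *Let $F$ be injective and $\gamma>0$, and let $E\colon X\to[0,+\infty]$ satisfy $E(h)\le\Delta(h)+\gamma\|Fh\|$ for small $h$. Then, for $\alpha=\kappa\delta$, both $E(x_\alpha^\delta-x^\dagger)$ and $\|F(x_\alpha^\delta-x^\dagger)\|$ are $O(\delta)$, uniformly as above.*

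*Proof:* Put $h=x_\alpha^\delta-x^\dagger$ and $r=\|Fx_\alpha^\delta-y^\delta\|$. Minimality gives $r^2+\alpha\Delta(h)\le\delta^2$. Along any sequence with $\delta\to0$ we thus have $r\to0$ and $\limsup\Delta(h)\le0$. By $(R2)$ and injectivity, $h\rightharpoonup0$. By $(R1)$ and $(R3)$, $\|h\|\to0$. For small $\delta$ the assumption therefore applies and yields

$$r^2+\alpha E(h)\le\delta^2+\alpha\gamma(r+\delta)\,.$$

Hence $r=O(\delta)$ and $E(h)=O(\delta)$. □

**Theorem 3.3** *For every rate $\psi$, the following are equivalent.*

*(i) There are $c$, $C>0$ and a weak cone $K$ such that*

$$\Delta(h)\ge-C\|h\|\qquad\text{for all small }h\,,\tag{6}$$

$$\Delta(h)+C|\langle\xi,h\rangle|\ge\psi^{-1}(c\|h\|)\qquad\text{for all }h\in K\,.\tag{7}$$

*(ii) For every $F\in\mathcal F(\xi)$ there are $\beta$, $\gamma>0$ such that $\psi^{-1}(\beta\|h\|)\le\Delta(h)+\gamma\|Fh\|$ for small $h$.*

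*(iii) The rate $\psi$ is guaranteed.*

*(iv) The estimates (5) hold for every compact $F\in\mathcal F(\xi)$ and every $\kappa>0$.*

*Proof:* Assume (i). On $K$, the inequality in (ii) follows from (7) and the range condition. For small $h\notin K$, the quantity $\psi^{-1}(c\|h\|)-\Delta(h)$ is at most a multiple of $\|h\|$ by (6), and thus at most a multiple of $\|Fh\|$ by Lemma 2.3. This proves (ii). Lemma 3.2 shows that (ii) implies (iii), and (iii) contains (iv).

Now assume (iv). We first show that for every compact $F\in\mathcal F(\xi)$ there is $\gamma>0$ with

$$\Delta(h)\ge-\gamma\|Fh\|\qquad\text{for small }h\,.\tag{8}$$

Let $v(\alpha):=\min_h(\|Fh\|^2/\alpha+\Delta(h))$, and let $h_\alpha$ be a minimizer. Exact data are admissible at every noise level. Hence (5) with $\kappa=1$ gives $h_\alpha\to0$ and $\|Fh_\alpha\|\le M\alpha$ for some $M$ and small $\alpha$. Using $h_\alpha$ as a competitor for the parameter $\alpha/2$, we find

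$$v(\alpha/2)\le v(\alpha)+M^2\alpha\,.$$

Moreover, $\liminf_{\alpha\to0}v(\alpha)\ge0$ by $(R1)$. Iteration therefore gives $v(\alpha)\ge-2M^2\alpha$. For small $h\ne0$, the choice $\alpha=\|Fh\|$ proves (8) with $\gamma=1+2M^2$. As $\mathcal F(\xi)$ contains compact operators, (6) follows.

Suppose that (7) fails for all $c$, $C$ and $K$. Then there are $h_k\in K_k\setminus\{0\}$ such that, with $t_k:=\|h_k\|$ and $d_k:=\psi^{-1}(t_k/k)$,

$$\Delta(h_k)+k|\langle\xi,h_k\rangle|<\psi^{-1}(t_k/k^2)\le d_k/k\,.\tag{9}$$

The numbers $\sigma_k:=d_k/t_k\le\psi^{-1}(1)/k$ tend to zero. Pass to a subsequence as in Lemma 2.4, keeping the labels, and define $F$ by (3) with $\varepsilon_k=0$. Then $Fh_k=(\langle\xi,h_k\rangle,d_kg_k)$. Let $\gamma$ be the constant in (8) for this operator. From (8) and (9) we obtain

$$(k-\gamma)|\langle\xi,h_k\rangle|\le(\gamma+1)d_k\,,$$

and so $\|Fh_k\|\le2d_k$ for large $k$.

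Take $\delta=2d_k$, $y^\delta=F(x^\dagger+h_k)$ and $\kappa=1/(16+40\gamma)$. Let $x^\dagger+h$ be a minimizer of (1), and let $r$ be the norm of its residual. Since $\psi(\delta)\le2t_k/k$, the first estimate in (5) gives $\|h\|\le t_k/4$ for large $k$. By (4), $|\langle Fh,f_k\rangle|\le d_k/2$. Consequently $r\ge d_k/2$ and $\|Fh\|\le r+2d_k\le5r$. Comparison with $x^\dagger+h_k$, whose residual vanishes, now yields

$$r^2\le\alpha\big(\Delta(h_k)-\Delta(h)\big)\le\alpha(d_k+5\gamma r)\le2\kappa d_k(2+5\gamma)\,r=\frac{d_k}{4}\,r\,.$$

This contradicts $r\ge d_k/2$. □

**Remark 3.4** After a change of constants, (6) and (7) are equivalent to the single inequality

$$\Delta(h)\ge\psi^{-1}(c\|h\|)-C|\langle\xi,h\rangle|-C\max\{\|Ph\|-\eta\|h\|,0\}\qquad\text{for small }h\,.$$

In the language of [7], this is subdifferentiability with respect to the family $W$ of functions that agree near $x^\dagger$ with such a right-hand side. By Theorem 3.3, this family yields every guaranteed rate, so no other choice of $W$ can give more.

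**Remark 3.5** The restriction to $\alpha\sim\delta$ matters. For $\mathcal R(x)=\|x\|^2$ and $x^\dagger=\xi=0$, no rate faster than $\sqrt\delta$ is guaranteed, although $\alpha=1$ gives an error of at most $\delta$. To treat all parameter choices, one has to show that large parameters are harmful.

## 4. Lower Bounds for Arbitrary Parameter Choices

**Definition 4.1** *A point $x$ with $\mathcal R(x)<\infty$ is* efficient *for the data $y$, if there is no $x'$ with $\mathcal R(x')\le\mathcal R(x)$ and $\|Fx'-y\|\le\|Fx-y\|$ for which one of the two inequalities is strict. We set*

$$\mathcal E_F(\delta):=\sup_{\|y-Fx^\dagger\|\le\delta}\ \inf\{\|x-x^\dagger\|:\ x\text{ is efficient for }y\}\,.$$

*A rate $\psi$ is* excluded*, if $\limsup_{\delta\to0}\mathcal E_F(\delta)/\psi(\delta)=\infty$ for some compact $F\in\mathcal F(\xi)$. It is* optimal*, if it is guaranteed and every rate of order $o(\psi)$ is excluded.*

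Every minimizer of $\Theta(\|Fx-y\|)+\alpha\mathcal R(x)$ with $\alpha>0$ and strictly increasing $\Theta$ is efficient. Thus the non-decreasing function $\mathcal E_F$ bounds the worst-case error from below for all parameter choices and for all the similarity terms of [7, Section 4].

**Theorem 4.2** *Assume that every weak cone contains a vector $h\perp\xi$ with $\Delta(h)<0$. Let $\psi$ be a rate and $(\tau_j)$ a sequence of positive numbers tending to zero. Then there is a compact self-adjoint operator $F\in\mathcal F(\xi)$ on $X$ with eigenvalues $(\tau_j)$ such that*

$$\mathcal E_F(\delta)\ge\psi(\delta)\qquad\text{for all small }\delta\,.$$

*If $\xi\ne0$, then $F$ can be chosen to have $\xi$ as an eigenvector.*

When this conclusion holds, we say that *convergence can be arbitrarily slow*. Every rate is then excluded, as one sees by applying the theorem to $\sqrt\psi$. Neither mild ill-posedness nor a source condition $\xi\in\operatorname{Ran}(F^*F)^\nu$ of higher order prevents this.

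*Proof:* Choose an escaping sequence $h_k\perp\xi$ with $\|h_k\|\le1$ and $\Delta(h_k)<0$, pass to a subsequence as in Lemma 2.4, and relabel it. By $(R1)$ there are $\rho_k>0$ such that $\Delta(h)>\Delta(h_k)$ whenever $\|h\|\le\rho_k$. Choose $\delta_k$ decreasing strictly to zero with $\psi(\delta_k)\le\rho_{k+1}$.

Let $V_k$ be the closed span of $\{h_j:j\ge k\}$. The isomorphism $S$ maps it onto the closed span of $\{g_j:j\ge k\}$. Hence $V_{k+1}$ has codimension one in $V_k$, the intersection of all $V_k$ is trivial, and $V_1$ has infinite codimension. Pick unit vectors $v_k\in V_k\cap V_{k+1}^\perp$. Then $(v_j)_{j\ge k}$ is an orthonormal basis of $V_k$. Extend $(v_k)$ to an orthonormal basis of $X$, including $\xi/\|\xi\|$ if $\xi\neq0$.

We take $F$ diagonal in this basis. To $v_k$ we assign an eigenvalue $\tau_{j_k}\le\delta_k$, where the indices $j_k$ are distinct and omit infinitely many integers. The remaining $\tau_j$ go to the remaining basis vectors. As $h_k\in V_k$, we have $\|Fh_k\|\le\delta_k$.

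For the data $F(x^\dagger+h_k)$, the point $x^\dagger+h_k$ has zero residual and a smaller penalty than every point within distance $\rho_k$ of $x^\dagger$. Thus $\mathcal E_F(\delta_k)\ge\rho_k$. For $\delta_{k+1}\le\delta\le\delta_k$ we obtain $\mathcal E_F(\delta)\ge\rho_{k+1}\ge\psi(\delta)$. □

**Remark 4.3** If $\mathcal R$ is Lipschitz continuous near $x^\dagger$, the residual estimate can be omitted from Theorem 3.3 (iv). Indeed, the norm estimate and Theorem 4.2 imply that $\Delta\ge0$ on $K\cap\xi^\perp$ for some weak cone $K$. By Lemma 2.2 and Lipschitz continuity, $\Delta(h)\ge-C|\langle\xi,h\rangle|$ on a weak cone. Together with Lemma 2.3 this gives (8), which was the only use of the residual estimate.

The second lower bound compares a rate with the flatness of the sublevel sets of $\mathcal R$. It uses the following conditions.

$(L1)$ We have $\Delta(h)\ge\langle\xi,h\rangle-o(\|h\|)$ as $h\to0$, and there is $\zeta\in X$ with $\Delta(-\tau\zeta)\le-\tau$ for small $\tau\ge0$.

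$(L2)$ There is $C\ge1$ such that $\Delta(h)\ge-C\langle\xi,h\rangle_-$ on some weak cone.

$(L3)$ There are an escaping sequence $h_k\perp\xi$ and numbers $b_k>0$ with the following property. Whenever $\mathcal R(x)<\infty$ and $\|x-x^\dagger\|\le\|h_k\|$, there is $x'$ with

$$\mathcal R(x')\le\mathcal R(x)\qquad\text{and}\qquad\|x'-x-h_k\|\le b_k\,.$$

**Theorem 4.4** *Under $(L1)$–$(L3)$, every rate $\psi$ with $\psi(b_k)=o(\|h_k\|)$ is excluded.*

In the proof, the noise pushes the reconstruction in the direction $h_k$. Stronger regularization resists this push, but it also makes $\langle\xi,x-x^\dagger\rangle$ negative. The coefficients $\varepsilon_k$ in (3) turn this bias into a further push in the same direction.

*Proof:* Put $t_k=\|h_k\|$. Choose $\lambda_k\ge1$ with $\lambda_k\to\infty$ and $\lambda_k\psi(b_k)=o(t_k)$, and let $\delta_k:=\lambda_kb_k$. Then $\psi(\delta_k)=o(t_k)$, and by concavity also $\delta_k=o(t_k)$. Pass to a subsequence for which $\sum_k1/\lambda_k<\infty$ and Lemma 2.4 applies. Define $F$ by (3) with

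$$\varepsilon_k:=\lambda_k^{-1/2}\,,\qquad\sigma_k:=\frac{\delta_k}{8t_k}\,.$$

Then $Fh_k=\delta_kf_k/8$. It suffices to show that, for large $k$, no point $x=x^\dagger+h$ with $\|h\|\le t_k$ is efficient for $y=Fx^\dagger+\delta_kf_k$. Suppose that such an $x$ is efficient, and write

$$s=\langle\xi,h\rangle\,,\qquad z=y-Fx\,,\qquad r=\|z\|\,.$$

We first bound the residual. Let $\theta:=1/(2\|F\zeta\|)$ and $\tau:=Cs_-+\theta\|Fh\|$. For large $k$ we have $\Delta(h)\ge-\tau$. Inside the weak cone of $(L2)$ this is immediate, and outside it follows from $(L1)$ and Lemma 2.3. Hence $\mathcal R(x^\dagger-\tau\zeta)\le\mathcal R(x)$, and efficiency implies

$$r\le\delta_k+\tau\|F\zeta\|\le\delta_k+C\|F\zeta\|s_-+\tfrac12(r+\delta_k)\,.$$

Therefore, with $M$ independent of $k$,

$$r\le3\delta_k+2C\|F\zeta\|s_-\le M(\delta_k+s_-)\,.\tag{10}$$

The first component of $z$ is $-s$, so $|s|\le r$. In particular, (10) shows that $s\le3\delta_k$. From (4) we obtain, for large $k$,

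$$\langle z,f_k\rangle\ge\delta_k-\frac{\delta_k}4-\varepsilon_ks\ge\frac{\delta_k}2+\varepsilon_ks_-\,.$$

Thus $r>0$. Using $\varepsilon_k\le1$ and (10), we find

$$\|z-Fh_k\|^2\le r^2-\frac{\delta_k}{4}\Big(\frac{\delta_k}2+\varepsilon_ks_-\Big)+\frac{\delta_k^2}{64}\le r^2-\frac{\varepsilon_k\delta_k}{10}(\delta_k+s_-)\le r^2-\frac{\varepsilon_k\delta_k}{10M}\,r\,.$$

Now take $x'$ from $(L3)$. Since $\varepsilon_k\delta_k=\sqrt{\lambda_k}\,b_k$, it follows that

$$\|y-Fx'\|\le\|z-Fh_k\|+\|F\|b_k\le r-\Big(\frac{\sqrt{\lambda_k}}{20M}-\|F\|\Big)b_k\,.$$

For large $k$ this is smaller than $r$, while $\mathcal R(x')\le\mathcal R(x)$. So $x$ is not efficient. We conclude that $\mathcal E_F(\delta_k)\ge t_k$, whereas $\psi(\delta_k)=o(t_k)$. □

## 5. Smooth Regularization Terms

In this section, $\mathcal R$ is twice continuously Fréchet differentiable near $x^\dagger$, and $\xi=\mathcal R'(x^\dagger)\ne0$. We denote by $H$ the Hessian at $x^\dagger$ and by $\lambda_{\rm ess}$ the minimum of its essential spectrum.

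**Theorem 5.1** *Under these assumptions, the following hold.*

*(i) If $\lambda_{\rm ess}>0$, then the rate $\sqrt\delta$ is optimal.*

*(ii) If $\lambda_{\rm ess}\le0$, then the rate $\sqrt\delta$ is excluded.*

*(iii) If $\lambda_{\rm ess}\le0$ and $\langle Hz,z\rangle<0$ for some $z\perp\xi$, then convergence can be arbitrarily slow.*

*Proof:* By Weyl's criterion there are unit vectors $u_k\rightharpoonup0$ with $\|Hu_k-\lambda_{\rm ess}u_k\|\to0$. After projecting and normalizing, we may assume that $u_k\perp\xi$.

We begin with (iii). Let $\|z\|=1$, let $K(P,\eta)$ be given, and put $v_k=u_k+\eta z/2$. Then $v_k\perp\xi$, and $\|Pv_k\|\le\eta\|v_k\|$ for large $k$. Moreover,

$$\langle Hv_k,v_k\rangle\to\lambda_{\rm ess}+\frac{\eta^2}4\langle Hz,z\rangle<0\,.$$

Fix a large $k$. By Taylor's formula, $\Delta(tv_k)<0$ for small $t>0$. Hence Theorem 4.2 applies.

Next, let $\lambda_{\rm ess}>0$. The spectral projection $P$ of $H$ for the interval $(-\infty,\lambda_{\rm ess}/2]$ has finite rank, and

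$$\Delta(h)\ge\langle\xi,h\rangle+\frac{\lambda_{\rm ess}}4\|h\|^2-C\|Ph\|^2-o(\|h\|^2)\,.$$

This gives (6), and it gives (7) with $\psi(\delta)=\sqrt\delta$ on $K(P,\eta)$ for small $\eta$. So $\sqrt\delta$ is guaranteed.

It remains to prove the exclusions in (i) and (ii). They are clear if the assumption of Theorem 4.2 holds. This covers the case $\lambda_{\rm ess}<0$, where one can take $z=u_k$ with $k$ large in the first part of the proof. We may therefore suppose that $\lambda_{\rm ess}\ge0$ and that $\Delta\ge0$ on $K\cap\xi^\perp$ for some weak cone $K$.

Let $e=\xi/\|\xi\|^2$. For $x$ near $x^\dagger$ we have

$$\tfrac12\le\langle\mathcal R'(x),e\rangle\le2\,.\tag{11}$$

Thus $(L1)$ holds with $\zeta=2e$. With $s=\langle\xi,h\rangle$, inequality (11) gives $\Delta(h)\ge\Delta(h-se)-2s_-$ for small $h$. Now Lemma 2.2 yields $(L2)$.

For $(L3)$, let $h_k=t_ku_k$ with $t_k=1/k$. Uniformly for $\|h\|\le2t_k$,

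$$\langle\mathcal R'(x^\dagger+h),u_k\rangle\le2t_k\big(\|Hu_k\|+o(1)\big)\,.$$

Hence there are positive numbers $m_k=2t_k^2(\lambda_{\rm ess}+o(1))$ such that $\mathcal R(x+h_k)\le\mathcal R(x)+m_k$ whenever $k$ is large and $\|x-x^\dagger\|\le t_k$. By (11), the point $x'=x+h_k-2m_ke$ satisfies $\mathcal R(x')\le\mathcal R(x)$. So $(L3)$ holds with $b_k=2m_k\|e\|$.

We have $b_k=O(t_k^2)$ in all cases, and $b_k=o(t_k^2)$ if $\lambda_{\rm ess}=0$. Theorem 4.4 gives both exclusions. □

**Example 5.2** On $X=\ell^2$, with standard basis $(e_j)$, let $0\le\varepsilon\le1$ and

$$\mathcal R(x)=2+\|x\|^4+x_1-\varepsilon x_2^2\,,\qquad x^\dagger=0\,,\qquad\xi=e_1\,.$$

Conditions $(R1)$–$(R3)$ hold, and $\lambda_{\rm ess}=0$. For $\varepsilon=0$ the term is convex, and Theorem 3.3 guarantees the rate $\delta^{1/4}$. For every $\varepsilon>0$, convergence can be arbitrarily slow.

The function $w(x)=x_1-\varepsilon x_2^2$ is a generalized subgradient in the sense of [7], and the associated Bregman distance is $\|x\|^4$. Hence this distance, too, can converge arbitrarily slowly. The hypothesis $L\le\mu^2F^*F$ of [7, Prop. 4.1] therefore cannot be replaced by a source condition of any order on $\xi$, although $L$ has rank one.

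**Example 5.3** Let $U\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, and consider on $X=H^1(U)$ the double-well energy

$$\mathcal R(x)=\int_U|\nabla x|^2+(x^2-1)^2\,.$$

Its sublevel sets are bounded. Since $H^1(U)$ embeds compactly into $L^4(U)$, it is the sum of $\|x\|_{H^1}^2$ and a smooth, weakly sequentially continuous functional with compact Hessian. Thus $(R1)$–$(R3)$ hold and $\lambda_{\rm ess}=2$. At every $x^\dagger$ with $\mathcal R'(x^\dagger)\neq0$, the optimal rate is $\sqrt\delta$, however many negative eigenvalues the Hessian has.

## 6. Sparse and Low-Rank Regularization

Let $X=\ell^2$, $1<q\le2$, and

$$\mathcal R(x)=\sum_j\omega_j\phi(x_j)\,,\qquad\inf_j\omega_j>0\,.$$

We assume that $\phi\colon\mathbb R\to[0,+\infty]$ is lower semi-continuous, vanishes at zero, tends to infinity as $|t|\to\infty$, and satisfies $\phi(t)\ge c|t|^q/(1+|t|^q)$ for some $c>0$. Under these assumptions $(R1)$–$(R3)$ hold; this is shown in [8] and recalled in [7, Section 5].

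Let $x^\dagger$ have finite support $\Omega$, and let $\xi$ be supported in $\Omega$. The rate will depend on the following finite-dimensional condition: for some $M>0$,

$$\Delta(u)\ge-M\big(|\langle\xi,u\rangle|+\|u\|^q\big)\qquad\text{for all small }u\in\ell^2(\Omega)\,.\tag{12}$$

**Theorem 6.1** *In this setting, the following hold.*

*(i) If (12) is satisfied, then the rate $\delta^{1/q}$ is guaranteed. More precisely, for $F\in\mathcal F(\xi)$ and $\alpha=\kappa\delta$,*

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^q}=O(\delta^{1/q})\,.$$

*(ii) Assume in addition that $\phi(t)\le C|t|^q$ near zero, that $\phi$ is continuously differentiable near each $x_j^\dagger$ with $j\in\Omega$, and that $\xi=(\omega_j\phi'(x_j^\dagger))_{j\in\Omega}\ne0$. If (12) is satisfied, then the rate $\delta^{1/q}$ is optimal. If not, then convergence can be arbitrarily slow.*

*Proof:* Write $h=u+v$, where $u$ is supported in $\Omega$ and $v$ in its complement. For some $c_0>0$ and all small $h$,

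$$\Delta(h)=\Delta(u)+\mathcal R(v)\ge\Delta(u)+c_0\|v\|_{\ell^q}^q\,.\tag{13}$$

We may assume that $\Delta(h)$ is finite.

For (i), apply (2) to the projection onto $\ell^2(\Omega)$, and use $\|h\|\le\|u\|+\|v\|_{\ell^q}$. For each $\eta>0$ we obtain $C_\eta$ such that

$$\|u\|^q\le\eta\|v\|_{\ell^q}^q+C_\eta\|Fh\|\qquad\text{for small }h\,.\tag{14}$$

Take $\eta=c_0/(2M+2)$. Then (12)–(14) and the range condition give, for suitable $\beta$, $\gamma>0$,

$$\Delta(h)+\gamma\|Fh\|\ge\frac{c_0}2\|v\|_{\ell^q}^q+\|u\|^q\ge\beta\|h\|_{\ell^q}^q\,.$$

The claim follows from Lemma 3.2.

For (ii), let $e=\xi/\|\xi\|^2$. Since $e$ is supported in $\Omega$, the derivative of $\mathcal R$ in the direction $e$ lies in $[1/2,2]$ at all points near $x^\dagger$ where $\mathcal R$ is finite.

Suppose first that (12) holds. Condition $(L1)$ follows from (13), with $\zeta=2e$. Let $s=\langle\xi,h\rangle$. Applying (12) to the orthogonal projection $u-se$ of $u$ onto $\xi^\perp$, we get

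$$\Delta(h)\ge-2s_--M\|u\|^q+c_0\|v\|^q\,.$$

This gives $(L2)$ on a weak cone where $\|u\|\le\eta\|h\|$ with $\eta$ small.

Choose distinct indices $j_k\notin\Omega$ and put $h_k=t_ke_{j_k}$. If $t_k$ is small and $\|x-x^\dagger\|\le t_k$, then

$$\mathcal R(x+h_k)\le\mathcal R(x)+m_k\,,\qquad m_k:=C\omega_{j_k}(2t_k)^q\,.$$

If $m_k$ is small as well, the point $x'=x+h_k-2m_ke$ shows that $(L3)$ holds with $b_k=2m_k\|e\|$. Given a rate $\psi(\delta)=o(\delta^{1/q})$, we can take each $t_k\le1/k$ so small that, in addition, $\psi(b_k)\le t_k/k$. By Theorem 4.4, $\psi$ is excluded.

Now suppose that (12) fails. Then there are $u_k\to0$ in $\ell^2(\Omega)$ with

$$\Delta(u_k)<-k\big(|\langle\xi,u_k\rangle|+\|u_k\|^q\big)\,.$$

For large $k$, their orthogonal projections $u_k'$ onto $\xi^\perp$ satisfy

$$\Delta(u_k')\le\Delta(u_k)+2|\langle\xi,u_k\rangle|<-k\|u_k'\|^q\,,$$

and in particular $u_k'\ne0$. Given $K(P,\eta)$, fix $j\notin\Omega$ with $\|Pe_j\|\le\eta/2$, and let

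$$h=u_k'+\frac{2\|u_k'\|}{\eta}\,e_j\,.$$

Then $h\perp\xi$ and $\|Ph\|\le2\|u_k'\|\le\eta\|h\|$. For large $k$ we also have $\|h\|\le\eta$ and

$$\Delta(h)<\big(C\omega_j(2/\eta)^q-k\big)\|u_k'\|^q<0\,.$$

Hence Theorem 4.2 applies. □

**Remark 6.2** In [7, Thm. 5.2 (ii)], the equation is assumed to have a unique solution, so that $F$ is injective. The subgradient hypothesis made there gives

$$\Delta(u)\ge\langle\xi,u\rangle-M\|u\|^p\qquad\text{for small }u\in\ell^2(\Omega)\tag{15}$$

with some $p>q$. Inequality (15) implies (12) for every $p\ge q$. Thus Theorem 6.1 replaces the rate $\delta^{1/p}$ by $\delta^{1/q}$ and includes the endpoint $p=q$. The proof of (i) also works for $q=1$.

For $p>q$, the improved rate needs only a small change in the argument of [7], and full injectivity is unnecessary. It suffices that $F$ be injective on $\ell^2(\Omega)$ and that $x^\dagger$ be the unique $\mathcal R$-minimizing solution. The latter is enough for the convergence used in Lemma 3.2. The former gives (14) for some $\eta$, which suffices because $M\|u\|^p=o(\|u\|^q)$.

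**Example 6.3** Let $1<p<q$ and $\omega_j=1$. Choose an admissible $\phi$ with $\phi(t)=|t|^q$ near $0$ and $\phi(t)=t-|t-1|^p$ near $1$. For $x^\dagger=\xi=e_1+e_2$ we have

$$\Delta(h)\ge\langle\xi,h\rangle-|h_1|^p-|h_2|^p\qquad\text{for small }h\,,$$

which is the subgradient hypothesis of [7]. However, $\Delta(te_1-te_2)=-2|t|^p$, so (12) fails and convergence can be arbitrarily slow. The threshold $p=q$ is therefore exact.

We finally replace sparsity by finite rank. Let $X$ be the space of real Hilbert–Schmidt operators on $\ell^2$, denote the singular values of $x$ by $\mu_j(x)$, and let

$$\mathcal R(x)=\sum_j\mu_j(x)^q\,,\qquad0<q\le2\,.$$

Let $x^\dagger$ have finite rank $n\ge1$. In suitable orthonormal bases, it is the matrix $\operatorname{diag}(\mu_1,\dots,\mu_n,0,\dots)$ with $\mu_j>0$. We set

$$\xi=q\operatorname{diag}(\mu_1^{q-1},\dots,\mu_n^{q-1},0,\dots)\,.$$

**Theorem 6.4** *This functional satisfies $(R1)$–$(R3)$. For every $0<q\le2$, the optimal rate in the Hilbert–Schmidt norm is $\sqrt\delta$. Without the range condition, that is, in the class $\mathcal F(0)$, convergence can be arbitrarily slow.*

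*Proof:* Let $Q_mx$ be the leading $m\times m$ block of $x$. Then $\mu_j(Q_mx)\le\mu_j(x)$ for all $j$, and

$$\sum_j\big(\mu_j(x)^2-\mu_j(Q_mx)^2\big)=\|x-Q_mx\|^2\,.$$

On $[0,B^2]$, the function $t\mapsto t^{q/2}$ has slope at least $qB^{q-2}/2$. Hence

$$\mathcal R(x)\ge\mathcal R(Q_mx)+\frac q2B^{q-2}\|x-Q_mx\|^2\qquad\text{for }\|x\|\le B\,.\tag{16}$$

By Fatou's lemma, $\mathcal R(x)=\lim_m\mathcal R(Q_mx)=\sup_m\mathcal R(Q_mx)$, which gives $(R1)$. The inequality $\|x\|^q\le\mathcal R(x)$ gives $(R2)$. In the situation of $(R3)$, inequality (16) bounds $\limsup_k\|x_k-Q_mx_k\|^2$ by a fixed multiple of $\mathcal R(x)-\mathcal R(Q_mx)$. This tends to zero as $m\to\infty$, and norm convergence follows.

On invertible $n\times n$ matrices, $A\mapsto\operatorname{tr}(A^TA)^{q/2}$ is smooth, and its gradient at $x^\dagger$ is $\xi$. Therefore (16) yields

$$\Delta(h)\ge\langle\xi,h\rangle-C\|Q_nh\|^2+c\|h-Q_nh\|^2\qquad\text{for small }h\,.$$

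By Theorem 3.3, the rate $\sqrt\delta$ is guaranteed. The same inequality gives $(L2)$ and the first part of $(L1)$. By homogeneity, the second part of $(L1)$ holds with a large positive multiple of $x^\dagger$ as $\zeta$.

For $k>n$, let $J_k$ map $e_1$ to $e_k$, map $e_k$ to $-e_1$, and annihilate the other basis vectors. Let $U_k=\exp(J_k/k)$ and $h_k=J_kx^\dagger/k$. The only non-zero entry of $h_k$ is $\mu_1/k$, in position $(k,1)$. Thus $(h_k)$ is escaping and orthogonal to $\xi$. Since $U_k$ is a rotation, $\mathcal R(U_kx)=\mathcal R(x)$. For $\|x-x^\dagger\|\le\|h_k\|$ we have

$$\|U_kx-x-h_k\|\le\frac{\|x-x^\dagger\|}k+\frac{\|x\|}{2k^2}=O(\|h_k\|^2)\,.$$

So $(L3)$ holds with $b_k=O(\|h_k\|^2)$, and Theorem 4.4 shows that $\sqrt\delta$ is optimal.

Finally, the vectors $(1-k^{-2})U_kx^\dagger-x^\dagger=h_k+O(k^{-2})$ form an escaping sequence on which $\Delta<0$. Theorem 4.2 with $\xi=0$ proves the last claim. □

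For sequences and $q<1$, sparsity and injectivity alone give a linear rate [7, 8]. The difference comes from the rotations $U_k$, which move an operator of finite rank in infinitely many directions without changing its penalty.

## 7. Conclusion

Under $(R1)$–$(R3)$, the rates that a range condition guarantees for all injective operators are determined by a linear lower bound on the regularization term and by its growth on a weak cone. Every such rate can be obtained from a variational inequality. In this sense the method of [7] is complete, provided that one uses the generalized subgradients of Remark 3.4.

For sparse regularization with $1<q\le2$, the loss of exponent in [7] can be removed. The rate $\delta^{1/q}$ holds up to and including $p=q$, is optimal under the assumptions of Theorem 6.1 (ii), and can disappear entirely for $p<q$. For smooth terms with non-zero gradient, the range condition alone gives $\sqrt\delta$ precisely when the essential spectrum of the Hessian is positive. For Schatten penalties at non-zero solutions of finite rank, lowering $q$ does not improve the optimal rate.

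The general equivalence concerns the choices $\alpha\sim\delta$, and we have no criterion of the same generality for arbitrary parameter choices. For smooth terms with non-zero gradient, the case left open is a Hessian that is positive semi-definite on $\xi^\perp$ and has zero in its essential spectrum. There $\sqrt\delta$ is excluded, but our results do not in general identify the best rate over all parameter choices.
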